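# RESOLVENT PARAMETERS, CONVEXITY AND OPTIMAL RATES FOR COMMON SOLUTIONS OF MONOTONE INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional real Hilbert space and let $A_1,\dots,A_m$ be maximal monotone operators on $H$. We seek points of their graphs which satisfy a fixed system of linear equations with scalar coefficients, assuming that a solution exists. A deterministic method may evaluate $N$ resolvents, with the parameter for $A_i$ between $N^{-p_i}$ and $N^{q_i}$, where $p_i,q_i\ge0$ are rational or infinite. Some of the operators may be known to be subdifferentials. We prove that the optimal worst-case residual is either exponentially small or of order $N^{-\kappa}$ up to a power of $\log N$, and we give a finite-dimensional formula for $\kappa$. The formula yields an exchange principle: knowing that $A_i$ is a subdifferential has exactly the same effect on $\kappa$ as raising $p_i$ and $q_i$ by one. For the problem $z\in(A+B)^{-1}0\cap F^{-1}0$ of Hojo and Takahashi, with $A$ defined on all of $H$, we compute the optimal exponent and attain it by a strongly convergent sequence.

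## 1. Introduction

Let $H$ be a real Hilbert space. We identify a set-valued operator with its graph. If $A$ is maximal monotone and $r>0$, we write $J_r^A=(I+rA)^{-1}$ and call $r$ the parameter of this resolvent. The word subdifferential always refers to a proper lower semicontinuous convex function. For $\alpha>0$, a mapping $A$ is $\alpha$-inverse-strongly monotone if $\alpha A$ is firmly nonexpansive. Hojo and Takahashi [6, Theorem 7] obtained the following result on common solutions.

**Theorem 1.** *Let $C\subset H$ be nonempty, closed and convex, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $B,F$ be maximal monotone with $\operatorname{dom}F\subset C$. Assume that $Z=(A+B)^{-1}0\cap F^{-1}0$ is nonempty. Let $g:H\to H$ be a contraction with constant $k\in(0,1)$, let $G\ge\bar\gamma I$ be bounded and self-adjoint, and let $0<\gamma<\bar\gamma/k$. Starting from $x_1\in H$, put*
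$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)J^B_{\lambda_n}(I-\lambda_nA)J^F_{r_n}x_n\},$$
*where $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $0<a\le\lambda_n\le2\alpha$ and $\liminf r_n>0$. Then $\{x_n\}$ converges strongly to the unique $z_0\in Z$ such that $\langle(G-\gamma g)z_0,z-z_0\rangle\ge0$ for all $z\in Z$.*

In this theorem the parameters $r_n$ may be arbitrarily large. Moreover, in two of its applications in [6], the operators $B$ and $F$ are subdifferentials. The conclusion is the same in all these cases. It is natural to ask how much faster a common solution can be approximated when large parameters are available, and how much faster when the operators come from convex functions. We shall show that these two questions have the same answer for a large class of problems.

Let $L$ be a linear subspace of $(\mathbb R^2)^m$. Denote by $L(H)$ the set of tuples $z=(z_1,\dots,z_m)$, $z_i=(x_i,a_i)\in H\times H$, which satisfy the linear equations defining $L$. Given maximal monotone operators $A_1,\dots,A_m$, we consider the problem
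$$\text{find } z\in L(H)\text{ such that } a_i\in A_ix_i,\quad i=1,\dots,m. \tag{1.1}$$
The equations $x_1=\dots=x_m$, $\sum a_i=0$ describe a zero of a sum. The equations $x_1=\dots=x_m$, $a_1=\dots=a_m=0$ describe a common zero. Compositions, parallel sums and the problem of Theorem 1 with $C=H$ also have this form. We put
$$\|z\|^2=\sum_i(\|x_i\|^2+\|a_i\|^2),\qquad \operatorname{res}(z)^2=\sum_i\|x_i-J_1^{A_i}(x_i+a_i)\|^2.$$
A point $z\in L(H)$ solves (1.1) if and only if $\operatorname{res}(z)=0$.

Fix $S\subset\{1,\dots,m\}$, a constant $c_0\ge1$, and exponents $p_i,q_i\ge0$ which are rational or infinite. An *instance* is a tuple of maximal monotone operators such that $A_i$ is a subdifferential for $i\in S$ and (1.1) has a solution. An *$N$-step method* evaluates at most $N$ resolvents $J_r^{A_i}u$, where $0<r<\infty$ and
$$c_0^{-1}N^{-p_i}\le r\le c_0N^{q_i}, \tag{1.2}$$
and then returns a point of $L(H)$. An infinite exponent removes the corresponding restriction. The triples $(i,r,u)$ and the output may be arbitrary deterministic functions of the previous answers. Let $E_N$ be the infimum, over all $N$-step methods, of the supremum of the output residual over all instances having a solution of norm at most one.

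In this paper we determine the order of $E_N$ when $H$ is infinite-dimensional. Theorem 9 states that either $E_N$ is exponentially small, or
$$C^{-1}N^{-\kappa}\le E_N\le C\Big(\frac{\log N}{N}\Big)^{\kappa}$$
for large $N$. The exponent $\kappa$ is rational and is given by a maximization problem whose dimension does not depend on $N$. The data $S,p,q$ enter this problem only through
$$(\hat p_i,\hat q_i)=\begin{cases}(p_i+1,q_i+1),&i\in S,\\ (p_i,q_i),&i\notin S.\end{cases} \tag{1.3}$$
Thus, as far as the exponent is concerned, convexity is worth exactly a factor $N$ at each end of the parameter range. This holds for each operator separately and for every $L$. We do not remove the logarithm, and we do not treat randomized methods.

The closest earlier results concern one operator and a fixed parameter. For a maximal monotone operator, the rate $N^{-1}$ is attained in [7, 11, 20], and Park and Ryu [17] proved its exact optimality. For a subdifferential, the optimal rate $N^{-2}$ is that of making the gradient of a smooth convex function small; see [8, 14, 15]. Woodworth and Srebro [24] proved lower bounds on function values for sums accessed through proximal mappings, and Chen, Lan and Ouyang [5] accelerated the gradient part of a variational inequality. Semidefinite programs are used in [2, 10, 12, 19] to analyze or design methods within given families, and [18] gives convergence conditions for compositions. We know of no earlier work which establishes the exchange (1.3).

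Our proofs use several known ideas. The pair of matrix inequalities in Lemma 6 and the second copy of each operator in Lemma 7 are adapted from gain scheduling in control theory [1, 16]. Lemma 5 is a form of Nesterov's averaging, related to its interpretation in [9] and to the inequalities of [10]. Solving a regularized problem at a linear rate is the device of [15]. The adversary in Lemma 8 chooses coordinates adaptively, as in [14], and analytic interpolation was used in [23] to bound the rates of stationary linear methods.

## 2. Preliminaries

We use the following standard facts; see [3]. If $A$ is maximal monotone and $r>0$, then every $u\in H$ equals $x+ra$ for exactly one $(x,a)\in A$, and the mapping $x+ra\mapsto x-ra$ is nonexpansive. Maximal monotonicity is preserved by inversion, translation of the graph, unitary conjugation, direct sums, and addition of a bounded linear monotone operator. These operations also preserve subdifferentials, provided that the added operator is self-adjoint.

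We have $2(x-J_1^A(x+a))=(x-a)-(2J_1^A-I)(x+a)$, and this expression vanishes on $A$. Since $2J_1^A-I$ is nonexpansive, it follows that
$$\operatorname{res}(z)\le\|z-\bar z\|,\qquad \bar z\in A_1\times\dots\times A_m. \tag{2.1}$$
On the other hand, the point of $A_1\times\dots\times A_m$ with the same sums $x_i+a_i$ as $z$ is at distance $\sqrt2\operatorname{res}(z)$ from $z$.

Real matrices act on tuples of vectors of $H$. Real quadratic forms are extended to such tuples by replacing products with inner products. Expansion in an orthonormal basis shows that an inequality between quadratic forms on a subspace $L$ remains true on $L(H)$.

The next lemma is a consequence of Sion's minimax theorem.

**Lemma 2** ([21]). *Let $X,Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. Let $f:X\times Y\to\mathbb R$ be continuous, concave in $x$ and convex in $y$. If for every $x$ there is $y$ with $f(x,y)<0$, then there is $y$ with $f(x,y)<0$ for all $x$.*

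We also need the Tarski–Seidenberg theorem and Puiseux expansions in the following form.

**Lemma 3** (see [4]). *Suppose that the graph of $f:(0,t_0)\to\mathbb R$ is defined by finitely many real polynomial inequalities, logical connectives and quantifiers over real variables. Then either $f$ vanishes near $0$, or there is a rational $\kappa$ such that $f(t)/t^\kappa$ has a finite nonzero limit as $t\downarrow0$.*

For a Euclidean space $W$, let $\mathcal L(W)$ be the real Hilbert space of series $\sum_{n\in\mathbb Z}u_n\zeta^n$ with $u_n\in W$ and $\sum\|u_n\|^2<\infty$. We regard them as functions on the unit circle. The Hardy space $\mathcal H$ consists of the series with $u_n=0$ for $n<0$. We use this symbol for any value space.

A finite Blaschke product $\beta(\zeta)=\prod_j(\zeta-\lambda_j)/(1-\bar\lambda_j\zeta)$ is called *admissible* if all $|\lambda_j|<1/2$ and the list of zeros is invariant under conjugation. Multiplication by $\beta$ is then unitary on $\mathcal L(W)$. Put $\mathcal H_\beta=\beta^{-1}\mathcal H$. Its elements can be evaluated at any $\theta\in(1/2,1)$. For such $\theta$, define the scalar unit vectors
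$$k_-(\zeta)=\frac{\sqrt{1-\theta^2}}{\zeta-\theta}\in\mathcal H^\perp,\qquad k_+(\zeta)=\frac{\sqrt{1-\theta^2}}{1-\theta\zeta}\in\mathcal H .$$

**Lemma 4.** *Let $\beta$ be admissible, of degree at most $1/(4(1-\theta^2))$. Then:*

(i) *$\beta(\theta)\ge1/2$;*

(ii) *$\|u\|\ge\frac12\sqrt{1-\theta^2}\,|u(\theta)|$ for every scalar $u\in\mathcal H_\beta$;*

(iii) *$k_-/\beta$ is a unit vector orthogonal to $\mathcal H_\beta$, and $\langle k_-,k_-/\beta\rangle=\beta(\theta)$.*

*Proof.* We have $\beta(\theta)>0$, and each factor satisfies
$$1-\Big|\frac{\theta-\lambda}{1-\bar\lambda\theta}\Big|^2=\frac{(1-|\lambda|^2)(1-\theta^2)}{|1-\bar\lambda\theta|^2}\le3(1-\theta^2).$$
Hence $\beta(\theta)^2\ge1/4$. Assertion (ii) follows from $\langle\beta u,k_+\rangle=\sqrt{1-\theta^2}\,\beta(\theta)u(\theta)$. Assertion (iii) follows from $k_-\perp\mathcal H$ and $(\beta-\beta(\theta))k_-\in\mathcal H$. ∎

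## 3. Optimal Rate Theorem

We first define the exponent. The adjoint of $L$ is
$$L^*=\Big\{((y_i,b_i))_i:\ \sum_i(y_ia_i-b_ix_i)=0\ \text{ for all }((x_i,a_i))_i\in L\Big\}.$$
For $0<\nu\le1/4$, put $I_i=\{r\in(0,\infty):\nu^{\hat p_i}\le r\le\nu^{-\hat q_i}\}$ and
$$\phi_r(x,a)=\langle x,a\rangle+\nu\big(r^{-1}\|x\|^2+r\|a\|^2\big),\qquad \Phi_i=\inf_{r\in I_i}\phi_r .$$
For nonzero $x,a$, the infimum is attained at the point of $I_i$ nearest to $\|x\|/\|a\|$. From this we see that $\Phi_i$ is continuous and
$$2\nu\|x\|\|a\|\le\Phi_i(x,a)-\langle x,a\rangle\le2\nu\|x\|\|a\|+\nu^{1+\hat q_i}\|x\|^2+\nu^{1+\hat p_i}\|a\|^2. \tag{3.1}$$
Let $K(L)$ be the compact set of all $z\in L(\mathbb R^{2m})$ such that $\|z\|\le1$ and $\Phi_i(z_i)\ge0$ for every $i$. Define
$$\varepsilon(\nu)=\max\Big\{\sqrt{\Phi_i(x_i,a_i)\Phi_i(y_i,b_i)}+\nu\big(\|x_i\|\|b_i\|+\|a_i\|\|y_i\|\big)\Big\}, \tag{3.2}$$
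where the maximum is over $i$, $((x_j,a_j))_j\in K(L)$ and $((y_j,b_j))_j\in K(L^*)$.

The function $\varepsilon$ is bounded. Since the finite exponents are rational, Lemma 3 applies to it. If $\varepsilon$ vanishes near $0$, put $\kappa=\infty$. Otherwise let $\kappa\ge0$ be the rational number for which $\varepsilon(\nu)/\nu^\kappa$ has a positive finite limit. By construction, $\kappa$ depends only on $L,\hat p,\hat q$.

The first lemma shows how a subdifferential can imitate a resolvent with an unavailable parameter. For $r>\rho$, it replaces the identity $J_ru=J_\rho(\frac\rho ru+(1-\frac\rho r)J_ru)$ by a single iteration started at the previous answer.

**Lemma 5.** *Let $A$ be maximal monotone and let $r,\rho>0$. Assume either that $\rho=r$, or that $A$ is a subdifferential and $\nu\le\rho/r\le1/\nu$. Put $s=\max\{r/\rho-1,0\}$ and $t=\max\{\rho/r-1,0\}$. For a sequence $(u^n,w^n)\in A$, $n\ge0$, define*
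$$x^n=u^n+s(u^n-u^{n-1}),\qquad a^n=w^n+t(w^n-w^{n-1}),\qquad n\ge1.$$

(i) *Given $(u^{n-1},w^{n-1})$, one evaluation of $J^A_\rho$ produces $(u^n,w^n)\in A$ for which $x^n+ra^n$ has any prescribed value.*

(ii) *For each $(\bar x,\bar a)\in A$, there are numbers $0\le e_n\le\nu^{-1}\langle u^n-\bar x,w^n-\bar a\rangle$ such that*
$$\langle x^n-\bar x,a^n-\bar a\rangle\ge e_n-(1-\nu)e_{n-1},\qquad n\ge1.$$

*Proof.* Since $r(1+t)=\rho(1+s)$, we have
$$x^n+ra^n=(1+s)(u^n+\rho w^n)-su^{n-1}-rtw^{n-1}.$$
This proves (i).

If $\rho=r$, then (ii) holds with $e_n=0$. Otherwise, after a translation, we may assume that $(\bar x,\bar a)=0$ and $A=\partial f$ with $f(0)=0$. Then $f$ and its conjugate $f^*$ are nonnegative, and $\langle u^n,w^n\rangle=f(u^n)+f^*(w^n)$. Using $st=0$ and the subgradient inequalities, we obtain
$$\langle x^n,a^n\rangle\ge(1+s)f(u^n)-sf(u^{n-1})+(1+t)f^*(w^n)-tf^*(w^{n-1}).$$
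Put $e_n=(1+s)f(u^n)+(1+t)f^*(w^n)$. Both $1+s$ and $1+t$ are at most $1/\nu$, so $s\le(1-\nu)(1+s)$ and $t\le(1-\nu)(1+t)$. Assertion (ii) follows. ∎

Next we convert (3.2) into weights and parameters.

**Lemma 6.** *Let $\delta>\varepsilon(\nu)$. There are $d_1,\dots,d_{2m}>0$ and $r_i,r_{m+i}\in I_i$ such that*
$$\sum_{i=1}^m\big(d_i\phi_{r_i}(z_i)+d_{m+i}\phi_{r_{m+i}}(z_i)\big)<3m\|z\|^2,\qquad z\in L\setminus\{0\}, \tag{3.3}$$
$$\sum_{i=1}^md_i^{-1}\phi_{r_i}(z_i)<3m\delta^2\|z\|^2,\qquad z\in L^*\setminus\{0\}. \tag{3.4}$$

*Proof.* The two points in (3.2) vary independently. Hence we can choose positive $w_i,s_i,t_i$ with
$$w_i\Phi_i(z_i)<1,\quad s_i\|x_i\|^2<1,\quad t_i\|a_i\|^2<1\quad\text{on }K(L),$$
and positive $w_i^*,s_i^*,t_i^*$ with the same property on $K(L^*)$, in such a way that
$$w_iw_i^*>\delta^{-2},\qquad s_it_i^*>\nu^2\delta^{-2},\qquad t_is_i^*>\nu^2\delta^{-2}. \tag{3.5}$$
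We claim that there are $\bar w_i\ge w_i$ and $\rho_i\in I_i$ such that
$$\sum_i\big(\bar w_i\phi_{\rho_i}(z_i)+s_ix_i^2+t_ia_i^2\big)<3m\|z\|^2,\qquad z\in L\setminus\{0\}. \tag{3.6}$$

We may assume $L\ne\{0\}$. The Gram matrices of the unit vectors of $L(\mathbb R^{2m})$ are the positive semidefinite matrices of trace one with range in $L$. They form a compact convex set. On this set each $\phi_r(z_i)$ is linear. Therefore the functions $\Phi_i(z_i)$ and
$$\Phi_0=\sum_i\big(w_i\Phi_i(z_i)+s_i\|x_i\|^2+t_i\|a_i\|^2\big)-3m$$
are continuous and concave. At each point one of these $m+1$ functions is negative. By Lemma 2, some convex combination of them is negative everywhere.

By compactness we may make the coefficient of $\Phi_0$ positive. Dividing by it gives (3.6) for all these Gram matrices, with $\Phi_i$ in place of $\phi_{\rho_i}$. Since $\phi_r$ is convex in $r$, a second application of Lemma 2, with $Y=\prod I_i$, proves the claim. In the same way we obtain $\bar w_i^*\ge w_i^*$ and $\rho_i^*\in I_i$ for $L^*$.

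Put
$$d_i=\frac1{\delta^2\bar w_i^*},\qquad d_{m+i}=\bar w_i-d_i,\qquad r_{m+i}=\rho_i.$$
By (3.5), $d_{m+i}>0$. Dropping the index $i$, it remains to find $r$ between $\rho$ and $\rho^*$ such that
$$d\phi_r\le d\phi_\rho+sx^2+ta^2,\qquad \bar w^*\phi_r\le\bar w^*\phi_{\rho^*}+s^*x^2+t^*a^2 .$$
Suppose that $\rho^*\le\rho$, and let $r$ be the point of $[\rho^*,\rho]$ nearest to $\nu d/s$. Either $r=\rho$ or $\nu d/r\le s$. Together with $r\le\rho$, this gives the first inequality. Either $r=\rho^*$ or
$$\nu\bar w^*r\le\frac{\nu^2}{\delta^2s}<t^*.$$
Together with $r\ge\rho^*$, this gives the second. If $\rho<\rho^*$, interchange $x$ and $a$, replace the parameters by their reciprocals, and use the last inequality of (3.5). ∎

Using Lemmas 5 and 6, we construct a method.

**Lemma 7.** *Let $d_j,r_j$ be as in Lemma 6, and suppose that they lie in $[1/M,M]$, where $M\ge1/\nu$. For every $n\ge1$ there is a method which evaluates $2m(n+1)$ resolvents, with parameters for $A_i$ in $[\nu^{p_i},\nu^{-q_i}]$, and has the following property. For each instance there is $\bar z=((\bar x_i,\bar a_i))_i\in\prod A_i$ such that the output $z\in L(H)$ satisfies*
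$$\|z-\bar z\|\le\big(7m\delta+8mM^4e^{-\nu n/2}\big)\|v\| \tag{3.7}$$
*for every solution $v=((x_i^v,a_i^v))_i$. Moreover,*
$$\nu d_ir_i^{-1}\|\bar x_i-x_i^v\|^2\le3m\|v\|^2,\qquad i=1,\dots,m. \tag{3.8}$$

*Proof. Step 1: an auxiliary subspace.* On $\mathbb R^{2m}$ consider the quadratic forms
$$Q(z)=\sum_id_i\phi_{r_i}(z_i),\qquad Q'(z)=\sum_id_{m+i}\phi_{r_{m+i}}(z_i),$$
which we identify with their symmetric matrices. Their $2\times2$ blocks have determinants $d_j^2(\nu^2-1/4)<0$. Thus each form has $m$ positive and $m$ negative eigenvalues.

Let $\Pi$ be the orthogonal projection onto $L^\perp$, and put $\eta=16m\delta^2$. A nonzero $u\in L^\perp$ has the form $((-b_i,y_i))_i$ with $((y_i,b_i))_i\in L^*$. Inverting the blocks and using (3.4), we get
$$-\langle Q^{-1}u,u\rangle=\frac1{1/4-\nu^2}\sum_id_i^{-1}\phi_{r_i}(y_i,b_i)<\eta\|u\|^2.$$
If $(Q+t\Pi)z=0$ with $0<t\le1/\eta$, then $u=\Pi z$ satisfies $\|u\|^2=-t\langle Q^{-1}u,u\rangle$. Hence $u=0$ and $z=0$. By continuity of the eigenvalues in $t$, the matrix $Q+\eta^{-1}\Pi$ has $m$ positive and $m$ negative eigenvalues.

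On $\mathbb R^{2m}\times\mathbb R^{2m}\times L$ define
$$\Psi(z,z',v)=\eta^{-1}\|\Pi z\|^2+Q(z-v)+Q'(z'-v)-3m\|v\|^2 .$$
Since $\Pi z=\Pi(z-v)$, this form is nondegenerate and has $2m+\dim L$ negative eigenvalues. By (3.3) it is negative definite on $\{0\}\times\{0\}\times L$. Extend this subspace to a maximal negative definite subspace. The extension has the form $\Lambda\times L$ with $\dim\Lambda=2m$. Consequently,
$$\Psi\le0\quad\text{on }\Lambda(H)\times L(H). \tag{3.9}$$

*Step 2: an auxiliary problem.* Put $A_{m+i}=A_i$. For $\mathbf z=(z,z')=((x_j,a_j))_{j=1}^{2m}$, define
$$\mathbf z^\pm=\big(\sqrt{d_j/r_j}\,(x_j\pm r_ja_j)\big)_{j=1}^{2m}.$$
Then
$$\|\mathbf z^+\|^2-\|\mathbf z^-\|^2=4\sum_jd_j\langle x_j,a_j\rangle, \tag{3.10}$$
$$4Q(z)+4Q'(z')=(1+2\nu)\|\mathbf z^+\|^2-(1-2\nu)\|\mathbf z^-\|^2.$$
Also, $\|\mathbf z^+\|^2+\|\mathbf z^-\|^2$ lies between $2M^{-2}\|\mathbf z\|^2$ and $2M^2\|\mathbf z\|^2$.

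Taking $v=0$ in (3.9) gives $\|\mathbf z^+\|^2\le(1-\nu)\|\mathbf z^-\|^2$ on $\Lambda$. Since $\dim\Lambda=2m$, the subspace $\Lambda$ is described by $\mathbf z^+=T\mathbf z^-$ for a matrix $T$ with $\|T\|^2\le1-\nu$. On $\prod_{j=1}^{2m}A_j$, the vector $\mathbf z^-$ is an everywhere defined nonexpansive function of $\mathbf z^+$. The contraction principle therefore gives a unique point $\bar{\mathbf z}=(\bar z,\bar z')$ of $\Lambda(H)\cap\prod A_j$.

Let $v$ solve (1.1). By monotonicity, the inner products occurring in $Q(\bar z-v)$ and $Q'(\bar z'-v)$ are nonnegative. Hence (3.9) yields (3.8) and
$$\|\Pi\bar z\|\le7m\delta\|v\|,\qquad\|\bar{\mathbf z}-(v,v)\|^2\le3mM^3\|v\|^2. \tag{3.11}$$

*Step 3: the iteration.* For $j\in\{i,m+i\}$, let $\rho_j$ be the point of $[\nu^{p_i},\nu^{-q_i}]$ nearest to $r_j$. By (1.3), Lemma 5 applies to $A_j,r_j,\rho_j$. Start with
$$\mathbf z_j^0=(u_j^0,w_j^0)=(J_1^{A_j}0,-J_1^{A_j}0).$$
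For $n\ge1$, use Lemma 5(i) to construct $\mathbf z^n=((x_j^n,a_j^n))_j$ with
$$(\mathbf z^n)^+=T(\mathbf z^{n-1})^- .$$
Let $e_{j,n}$ be the numbers of Lemma 5(ii) for the point $\bar{\mathbf z}_j$, and put
$$V_n=\|(\mathbf z^n-\bar{\mathbf z})^-\|^2+4\sum_jd_je_{j,n}.$$
We have $\|(\mathbf z^n-\bar{\mathbf z})^+\|^2\le(1-\nu)\|(\mathbf z^{n-1}-\bar{\mathbf z})^-\|^2$. Together with (3.10) and Lemma 5(ii), this gives $V_n\le(1-\nu)V_{n-1}$. It follows that
$$\|\mathbf z^n-\bar{\mathbf z}\|^2\le M^2(1-\nu)^nV_0.$$

Monotonicity gives
$$\|\mathbf z^0-(v,v)\|^2\le2\sum_i\|x_i^v+a_i^v\|^2\le4\|v\|^2.$$
By (3.11) and the bound on $e_{j,0}$,
$$V_0\le4M^2\|\mathbf z^0-\bar{\mathbf z}\|^2\le56mM^5\|v\|^2.$$
The method returns the orthogonal projection onto $L(H)$ of the first $m$ pairs of $\mathbf z^n$. Its distance from $\bar z$ is at most $\|\Pi\bar z\|+\|\mathbf z^n-\bar{\mathbf z}\|$. This proves (3.7). ∎

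We now show that the same function $\varepsilon$ bounds every method from below.

**Lemma 8.** *Let $H$ be infinite-dimensional. There is $c>0$ such that $E_N\ge\varepsilon(c/N)/12$ for all $N\ge2$.*

*Proof.* Put $n_0=48m(N+m)+6$, and define $\theta\in(1/2,1)$ and $\sigma$ by
$$1-\theta^2=\frac1{4n_0},\qquad\sigma=\frac{1-\theta^2}{2(1+\theta^2)}.$$
For each index $i$, which we suppress in the notation, put
$$h(\zeta)=\begin{cases}1-\zeta^{-1},&i\notin S,\\2-\zeta-\zeta^{-1},&i\in S,\end{cases}\qquad c_+=\frac{N^{-q_i}}{40c_0},\quad c_-=\frac{N^{-p_i}}{40c_0},\quad h_\pm=-c_\pm h(\theta).$$
Multiplication by $h$ is monotone, and it is self-adjoint if $i\in S$. The number $-h(\theta)$ equals $(1-\theta)/\theta$ for $i\notin S$ and $(1-\theta)^2/\theta$ for $i\in S$. Thus $0\le h_\pm\le1$. Moreover, we can choose $c>0$, independent of $N$, so that $\nu=c/N$ satisfies
$$16\nu\le\sigma,\qquad8\nu^{1+\hat q_i}\le h_+,\qquad8\nu^{1+\hat p_i}\le h_- \tag{3.12}$$
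for every $i$.

Choose $v=((x_i,a_i))_i\in K(L)$ and $((y_i,b_i))_i\in K(L^*)$ attaining (3.2). Place their entries in two orthogonal copies $W_1$ and $W_2$ of $\mathbb R^{2m}$, respectively. Regard $W_1\oplus W_2$ as the first factor of $W=(W_1\oplus W_2)^2$. Define
$$\omega_i(\xi,\eta)=\langle y_i,\eta\rangle-\langle b_i,\xi\rangle,\qquad\omega(z)=\sum_i\omega_i(z_i).$$
The functional $\omega$ has norm at most one and vanishes on $L(W)$. We shall construct operators on $\mathcal L(W)$ for which $k_-v$ is a solution. In Steps 1 and 2 we fix $i$ and write $x,a,y,b$ for $x_i,a_i,y_i,b_i$.

*Step 1: a change of variables.* Let the matrix
$$\Sigma(\zeta)=\begin{pmatrix}1&c_-h(\zeta)\\0&1\end{pmatrix}\begin{pmatrix}1&0\\c_+h(\zeta)&1\end{pmatrix}$$
act on pairs of vectors. Put $(x',a')=\Sigma(\theta)^{-1}(x,a)$ and $(y',b')=\Sigma(\theta)^{-1}(y,b)$. Thus $x'=x+h_-a$ and $a'=a+h_+x'$, and
$$\langle x',a'\rangle+\sigma\|x'\|\|a'\|=\langle x,a\rangle+\mu,\qquad \mu=h_-\|a\|^2+h_+\|x'\|^2+\sigma\|x'\|\|a'\|.$$
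From $\|x\|\le\|x'\|+h_-\|a\|$ and $\|a\|\le\|a'\|+h_+\|x'\|$, we get $\sigma\|x\|\|a\|\le\mu$ and $h_+\|x\|^2\le2\mu$. Hence
$$4\mu\ge\sigma\|x\|\|a\|+h_+\|x\|^2+h_-\|a\|^2.$$
By (3.1) and (3.12), $\mu\ge2(\Phi_i(x,a)-\langle x,a\rangle)$. Therefore
$$\langle x',a'\rangle+\sigma\|x'\|\|a'\|\ge\Phi_i(x,a)+2\nu\|x\|\|a\|. \tag{3.13}$$
The same inequality holds for $(y,b)$.

Since $\det\Sigma=1$, the matrix $Y=ya^{\mathsf T}-bx^{\mathsf T}$ equals $y'a'^{\mathsf T}-b'x'^{\mathsf T}$. Denote its Frobenius norm by $|Y|$. Put $R_3=Y/|Y|$, or $R_3=0$ if $Y=0$. Choose symmetric orthogonal matrices $R_1,R_2$ on $W_1,W_2$ with
$$\langle R_1x',a'\rangle=\|x'\|\|a'\|,\qquad\langle R_2y',b'\rangle=\|y'\|\|b'\|.$$
Define
$$P_0=\frac12I+\frac14\begin{pmatrix}-R_1&R_3^{\mathsf T}\\R_3&R_2\end{pmatrix},\qquad P=\begin{pmatrix}P_0&(P_0-P_0^2)^{1/2}\\(P_0-P_0^2)^{1/2}&I-P_0\end{pmatrix}.$$
Here $0\le P_0\le I$, so $P$ is an orthogonal projection on $W$. Put
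$$\Theta(\zeta)=I-P+\zeta P,\qquad\Omega(\zeta)(\xi,\eta)=\Sigma(\zeta)\big(\Theta(\zeta)^{-1}\xi,\Theta(\zeta)^{-1}\eta\big).$$
Multiplication by $\Theta$ is unitary on $\mathcal L(W)$. The entries of $\Omega$ and $\Omega^{-1}$ are real Laurent polynomials with powers between $-3$ and $3$.

Let $\hat x=\Theta(\theta)x'$, $\hat a=\Theta(\theta)a'$, $\hat y=\Theta(\theta)^{-1}y'$ and $\hat b=\Theta(\theta)^{-1}b'$. Using $\det\Sigma=1$ again, we have
$$\Omega(\theta)(\hat x,\hat a)=(x,a),\qquad\omega_i\big(\Omega(\theta)(\xi,\eta)\big)=\langle\hat y,\eta\rangle-\langle\hat b,\xi\rangle. \tag{3.14}$$
Since $W_1\perp W_2$, we also have $\langle\hat x,\hat b\rangle=\langle\hat y,\hat a\rangle=0$. Furthermore,
$$\pi:=\langle\hat x,\hat a\rangle=\frac{1+\theta^2}2\big(\langle x',a'\rangle+\sigma\|x'\|\|a'\|\big),$$
$$\pi^*:=\langle\hat y,\hat b\rangle=\frac{1+\theta^2}{2\theta^2}\big(\langle y',b'\rangle+\sigma\|y'\|\|b'\|\big).$$
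Both numbers are nonnegative by (3.13). The Cauchy–Schwarz inequality gives
$$2\sqrt{\pi\pi^*}\ge\sqrt{\Phi_i(x,a)\Phi_i(y,b)}+2\nu\sqrt{\|x\|\|a\|\|y\|\|b\|}.$$
Since $|Y|\ge\big|\|a\|\|y\|-\|x\|\|b\|\big|$, we conclude that
$$2\sqrt{\pi\pi^*}+\nu|Y|\ge\sqrt{\Phi_i(x,a)\Phi_i(y,b)}+\nu\big(\|x\|\|b\|+\|a\|\|y\|\big). \tag{3.15}$$

*Step 2: an affine operator.* There is a subdifferential $\mathcal B$ on $W$ whose graph is a linear subspace containing $(\hat x,\hat a)$ and $(\hat y,\hat b)$. If $\pi\pi^*>0$, take
$$\mathcal B=\frac{\hat a\hat a^{\mathsf T}}\pi+\frac{\hat b\hat b^{\mathsf T}}{\pi^*},\qquad\text{and put}\qquad s=\frac12\sqrt{\frac\pi{\pi^*}}\,k_+\hat b .$$
If $\pi\pi^*=0$, put $s=0$. In this case the span $\mathcal B_0$ of the two pairs is symmetric and monotone. We take for $\mathcal B$ the subdifferential of the function which equals $\frac12\langle\xi,\eta\rangle$ at $\xi$ when $(\xi,\eta)\in\mathcal B_0$, and $+\infty$ outside $\operatorname{dom}\mathcal B_0$.

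In both cases $\mathcal B$ is symmetric. By (3.14), $\omega_i$ vanishes on $\Omega(\theta)\mathcal B$. We let $\mathcal B$ act coefficientwise on $\mathcal L(W)$, where it is again a subdifferential.

For a subdifferential $D$ on $\mathcal L(W)$, define the graph
$$[D]=k_-(x,a)+\Omega D.$$
It is a translate of $((\Theta^{-1}D\Theta+c_+h)^{-1}+c_-h)^{-1}$. Hence it is maximal monotone, and it is a subdifferential if $i\in S$.

Put $\tilde A_i=[\mathcal B+s]$. Then $\tilde A_i=d+\Omega\mathcal B$, where
$$d=k_-\big((x,a)-\Omega(\hat x,\hat a)\big)+\Omega(0,s).$$
By (3.14) the pole at $\theta$ cancels, so $\zeta^3d\in\mathcal H$. The derivative of $\Omega(\zeta)(\hat x,\hat a)$ at $\theta$ is
$$\frac{d\Sigma}{d\zeta}(\theta)(x',a')-\theta^{-1}\Sigma(\theta)(Px',Pa').$$
The first term has entries in $W_1$, so $\omega_i$ annihilates it. Also $\langle y',Pa'\rangle-\langle b',Px'\rangle=|Y|/4$. Consequently,
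$$\sqrt{1-\theta^2}\;\omega_i(d(\theta))=\frac{1-\theta^2}{4\theta}|Y|+\frac12\sqrt{\pi\pi^*}\ge\frac14\big(\nu|Y|+2\sqrt{\pi\pi^*}\big). \tag{3.16}$$

Let $\beta$ be admissible and divisible by $\zeta^3$. We record two properties of $\tilde A_i$.

(a) *If $z_i\in\tilde A_i\cap\mathcal H_\beta$, then $\omega_i(z_i(\theta))=\omega_i(d(\theta))$. Moreover, $z_i=k_-(x,a)+\Omega(\xi,\eta)$ with $\xi+k_-\hat x\in\mathcal H_{\zeta^3\beta}$.*

Indeed, $\Omega^{-1}(z_i-d)$ belongs to $\mathcal H_{\zeta^3\beta}$ and has coefficients in the subspace $\mathcal B$. Its value at $\theta$ therefore lies in $\mathcal B$, and its first entry is $\xi+k_-\hat x$.

(b) *If $u\in\mathcal H_\beta$ and $r$ satisfies (1.2), then $J_r^{\tilde A_i}u\in\mathcal H_{\beta\beta'}$ for an admissible $\beta'$ of degree at most $48m$.*

To see this, write $d=(d^{(1)},d^{(2)})$ and put
$$J=\Theta^{-1}J_r^{\mathcal B}\Theta,\qquad\Xi=I+rc_+hJ+r^{-1}c_-h(I-J)+c_+c_-h^2J .$$
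For $1/2\le|\zeta|\le1$ we have $\|J\|,\|I-J\|\le2$ and $|h|\le5$. Since $rc_+\le1/40$ and $c_-/r\le1/40$, it follows that $\|\Xi-I\|<1$ there. The point of $\tilde A_i$ corresponding to $u$ and $r$ is
$$d+\Sigma\big(Ju',r^{-1}(I-J)u'\big),\qquad u'=\Xi^{-1}(u-d^{(1)}-rd^{(2)}).$$
The matrix applied here to $u-d^{(1)}-rd^{(2)}$ is a polynomial matrix divided by $\det(\zeta^3\Xi)$. This determinant is a real polynomial of degree at most $6\dim W=48m$, with no zeros in the annulus. Its zeros in $|\zeta|<1/2$ define the required $\beta'$.

*Step 3: answering the method.* Fix an $N$-step method. After it returns $z\in L(H)$, let it make the $m$ further evaluations which occur in $\operatorname{res}(z)$. We answer using the operators $\tilde A_i\oplus0$ on $\mathcal L(W)\oplus H$. In doing so we construct a linear isometry $U$ from a growing finite-dimensional subspace of $H$ into $\mathcal L(W)\oplus H$, starting from the zero subspace.

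Suppose that the method asks for $J_r^{A_i}u$. If $u$ is outside the domain of $U$, send its normalized orthogonal component to a unit vector of $\{0\}\oplus H$ orthogonal to the current range. Compute $u''=J_r^{\tilde A_i\oplus0}Uu$. If necessary, extend $U$ by one dimension so that its range contains $u''$. Return $U^{-1}u''$.

By (b) and induction, the first components of all vectors in the final range belong to one space $\mathcal H_{\beta_0}$. Here $\beta_0$ is admissible, divisible by $\zeta^3$, and of degree at most $3+48m(N+m)$. Lemma 4 applies to $\beta=\zeta^3\beta_0$. Since $H$ is infinite-dimensional and $\mathcal L(W)$ is separable, $U$ extends to a unitary operator from $H$ onto $\mathcal L(W)\oplus H$.

*Step 4: making the problem solvable.* For each $i$ we construct a subdifferential $D_i$ such that $(0,0)\in D_i$ and $[D_i]$ contains all points of $\tilde A_i$ used in Step 3. If $\pi\pi^*=0$, take $D_i=\mathcal B$. Otherwise define linear functionals
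$$\ell(\xi)=-\frac{\langle\xi,(k_-/\beta)\hat a\rangle}{\sqrt\pi},\qquad\tau(\xi)=\frac{\langle\xi,k_+\hat b\rangle}{\sqrt{\pi^*}},$$
and put $\lambda=\sqrt\pi/2$ and $\ell_0=\beta(\theta)\sqrt\pi\ge\lambda$. By the Cauchy–Schwarz inequality, the quadratic form $\langle\mathcal B\xi,\xi\rangle-\ell(\xi)^2-\tau(\xi)^2$ is nonnegative. Hence
$$\psi(\xi)=\frac12\big(\langle\mathcal B\xi,\xi\rangle-\ell(\xi)^2-\tau(\xi)^2\big)+\max\Big\{0,\ \ell_0(\ell(\xi)-\ell_0)+\frac12(\tau(\xi)+\lambda)^2\Big\}$$
is continuous and convex. Put $D_i=\partial\psi$. Since $\psi\ge0=\psi(0)$, we have $(0,0)\in D_i$.

If $\ell(\xi)=\ell_0$, the second expression attains the maximum. Thus
$$\mathcal B\xi+s=\mathcal B\xi+\lambda\nabla\tau\in\partial\psi(\xi).$$
By (a) and Lemma 4(iii), every point used in Step 3 satisfies $\ell(\xi)=\ell_0$. So $D_i$ has the required properties.

Now put $A_i=U^{-1}([D_i]\oplus0)U$. These operators reproduce all our answers. They form an instance with the solution $U^{-1}(k_-v,0)$, whose norm is at most one.

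*Step 5: the residual.* The last $m$ evaluations give a point of $\prod A_i$ at distance $\sqrt2\operatorname{res}(z)$ from $z\in L(H)$. Let $\tilde z$ be the $\mathcal L(W)$-component of its image under $U$. Applied coefficientwise, $\omega$ vanishes on $L(\mathcal L(W))$. Hence the scalar function $\omega(\tilde z)\in\mathcal H_\beta$ has norm at most $\sqrt2\operatorname{res}(z)$. From Lemma 4(ii), (a), (3.16) and (3.15), we obtain
$$\sqrt2\operatorname{res}(z)\ge\frac12\sqrt{1-\theta^2}\sum_i\omega_i(\tilde z_i(\theta))\ge\frac{\varepsilon(\nu)}8 .$$
Since $8\sqrt2<12$, the lemma follows. ∎

We can now prove the main theorem.

**Theorem 9.** *Let $H$ be an infinite-dimensional real Hilbert space. Let $L$ be a subspace of $(\mathbb R^2)^m$, let $S\subset\{1,\dots,m\}$ and $c_0\ge1$, and let $p_i,q_i\ge0$ be rational or infinite. Let $\kappa$ be the exponent defined by (3.2). There is a constant $C$, depending on these data, such that the optimal residual $E_N$ of deterministic methods satisfies, for all large $N$,*
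$$C^{-1}N^{-\kappa}\le E_N\le C\Big(\frac{\log N}N\Big)^\kappa\quad\text{if }\kappa<\infty,\qquad E_N\le e^{-N/C}\quad\text{if }\kappa=\infty.$$
*The upper bounds are attained with parameters in $[N^{-p_i},N^{q_i}]$. On an arbitrary instance, the same methods satisfy these bounds multiplied by the norm of any solution.*

*Proof.* The lower bound follows from Lemma 8. For the upper bound, let $\delta>\varepsilon(\nu)$. Define $M(\nu,\delta)$ as one plus the infimum of those $M\ge1/\nu$ for which the numbers in Lemma 6 can be chosen in $[1/M,M]$. This number is finite, and its definition is of the kind allowed in Lemma 3.

Case 1: $\kappa<\infty$. Put $\delta=2\varepsilon(\nu)$. By Lemma 3, there is $l\ge1$ such that $M(\nu,\delta)\le\nu^{-l}$ for small $\nu$. Apply Lemma 7 with
$$n=\Big\lfloor\frac N{2m}\Big\rfloor-1,\qquad\nu=8m(4l+\kappa)\frac{\log N}N .$$
For large $N$ we have $\nu\ge1/N$, so the parameters are allowed. We also have $n\ge N/(4m)$, so $M^4e^{-\nu n/2}\le N^{-\kappa}$. The result follows from (3.7) and (2.1).

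Case 2: $\kappa=\infty$. Fix $\nu$ with $\varepsilon(\nu)=0$. By Lemma 3, there is $l\ge1$ such that $M(\nu,\delta)\le\delta^{-l}$ for small $\delta$. Take $n$ as above and $\delta=\exp(-\nu N/(64ml))$. Both terms in (3.7) are then exponentially small in $N$. ∎

## 4. Applications

Throughout this section $H$ is infinite-dimensional, methods are deterministic, and the exponents $p_i,q_i$ are as in Theorem 9. We write $\kappa(S,p,q)$ for the optimal exponent of a fixed subspace $L$. We begin with the exchange principle.

**Theorem 10.** *For every $L$, the following hold.*

(i) *If $i\notin S$ and $\mathbf e_i$ is the $i$-th coordinate vector, then*
$$\kappa(S\cup\{i\},p,q)=\kappa(S,p+\mathbf e_i,q+\mathbf e_i).$$

(ii) *If all resolvent parameters of $A_i$ are allowed, then knowing that $A_i$ is a subdifferential does not change the optimal exponent.*

(iii) *Convexity at most doubles the optimal exponent:*
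$$\kappa(\emptyset,p,q)\le\kappa(S,p,q)\le2\kappa(\emptyset,p,q).$$

*Proof.* Assertions (i) and (ii) follow from Theorem 9, because $\kappa$ depends only on $L,\hat p,\hat q$. The first inequality in (iii) follows from the inclusion between the classes of instances.

For the second, let $r\in[\nu^{\hat p_i},\nu^{-\hat q_i}]$. There is $\rho\in[\nu^{p_i},\nu^{-q_i}]\subset[\nu^{2p_i},\nu^{-2q_i}]$ with $\nu\le\rho/r\le1/\nu$. Thus
$$\nu^2(\rho^{-1}\|x\|^2+\rho\|a\|^2)\le\nu(r^{-1}\|x\|^2+r\|a\|^2).$$
Hence the function $\Phi_i$ for $(\emptyset,\nu^2)$ is at most the function $\Phi_i$ for $(S,\nu)$. By (3.2), $\varepsilon_\emptyset(\nu^2)\le\varepsilon_S(\nu)$, which gives the assertion. ∎

The next theorem shows that both extremes in (iii) occur.

**Theorem 11.** *The optimal exponent is:*

(i) *$1+\hat q_1$ for a zero of one operator;*

(ii) *$1$ for a zero of a sum of $m\ge2$ operators, whatever $S,p,q$ may be;*

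(iii) *$\frac12(1+\min\{1,\hat q_1,\dots,\hat q_m\})$ for a common zero of $m\ge2$ operators.*

*Proof.* We use the facts that $\Phi_i(x,0)=\nu^{1+\hat q_i}\|x\|^2$, that $\Phi_i\le1$ on the unit ball, and that the second term of (3.2) is at most $\nu$.

In (i), $L=L^*=\{a_1=0\}$, so $\varepsilon(\nu)=\nu^{1+\hat q_1}$.

In (ii), $L=L^*$ and $\sum_i\Phi_i\le\nu$ on $K(L)$. Hence $\varepsilon(\nu)\le2\nu$. Conversely, take $x_i=x\ne0$, take $a_1=-a_2\ne0$ orthogonal to $x$, and let the other $a_i$ vanish. After normalization this point lies in $K(L)$, and it makes the second term of (3.2) a positive multiple of $\nu$.

In (iii), $L=\{x_1=\dots=x_m,\ a_1=\dots=a_m=0\}$ and $L^*=\{\sum b_i=0\}$. The latter contains a unit vector with $y_i=b_i\ne0$ for all $i$. Therefore $\varepsilon(\nu)$ has the order of $\nu+\max_i\nu^{(1+\hat q_i)/2}$. ∎

Finally, we return to Theorem 1 with $C=H$. Multiplying $A$ and $B$ by $\alpha$, we may assume $\alpha=1$. Then $I-A=J_1^{A_1}$ for a maximal monotone operator $A_1$, and $w=Ax$ if and only if $w\in A_1(x-w)$. Every maximal monotone $A_1$ arises in this way. By Moreau's theorem [13], the proximal mappings are exactly the nonexpansive gradients of convex functions. Hence $A_1$ is a subdifferential if and only if $A$ is the gradient of a convex function.

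Put $A_2=B$, $A_3=F$ and $p_1=q_1=0$. The problem of finding a point of $Z=(A+B)^{-1}0\cap F^{-1}0$ is (1.1) for
$$L=\{((x-w,w),(x,-w),(x,0)):x,w\in\mathbb R\}. \tag{4.1}$$
Its natural residual is
$$\varrho(u)=\|u-J_1^B(u-Au)\|+\|u-J_1^Fu\|.$$

**Theorem 12.** *Let $A:H\to H$ be $1$-inverse-strongly monotone, and let $B,F$ be maximal monotone with $Z\ne\emptyset$. Consider deterministic methods which make at most $N$ evaluations of $A$ and of the resolvents of $B,F$ allowed by (1.2). Put $\vartheta=\min\{1,\hat q_2,\hat q_3\}$ if $A$ is assumed to be the gradient of a convex function, and $\vartheta=0$ otherwise. Put $\kappa=(1+\vartheta)/2$. There is a constant $C$, independent of the operators, such that the following hold for large $N$.*

(i) *There is a method which, from any $x\in H$, produces $u$ such that*
$$\varrho(u)\le C\Big(\frac{\log N}N\Big)^\kappa\|x-z\|,\qquad\|u-z\|\le C\|x-z\|,\qquad z\in Z.$$

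(ii) *For every method there is an instance with $\operatorname{dist}(0,Z)\le1$ on which its output satisfies $\varrho(u)\ge C^{-1}N^{-\kappa}$.*

(iii) *Let $u_N$ be the output in (i) when $x$ is the point $x_N$ of Theorem 1. Then $u_N\to z_0$ strongly and $\varrho(u_N)=o((\log N/N)^\kappa)$.*

*Proof.* Note that $\vartheta=\min_i\hat q_i$. The number $r=\max\{1,\nu^{-\vartheta}/4\}$ belongs to each $I_i$ and satisfies $\nu r\le1/4$. On $K(L)$ we therefore have
$$\sum_i\Phi_i\le-\|w\|^2+\nu/r+2\nu r\|w\|^2\le4\nu^{1+\vartheta}.$$
Hence $\varepsilon(\nu)\le3\nu^\kappa$.

The adjoint of (4.1) is given by $b_1+b_2+b_3=0$ and $y_2=y_1+b_1$. It contains the vector
$$((1,1),(2,1),(-1,-2)), \tag{4.2}$$
for which all $y_ib_i\ge1$. Use its normalization in (3.2), together with a unit vector of $L$ having $w=0$. This gives $\varepsilon(\nu)\ge\nu^\kappa/6$. Thus $\kappa$ is the exponent of Theorem 9.

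At the point of $L(H)$ with coordinates $(u,w)$, the three norms occurring in $\operatorname{res}$ are
$$\|Au-w\|,\qquad\|u-J_1^B(u-w)\|,\qquad\|u-J_1^Fu\|.$$
So $\varrho(u)\le\sqrt3\operatorname{res}$, while $\operatorname{res}\le\varrho(u)$ for $w=Au$. Assertion (ii) follows from Theorem 9, after one additional evaluation of $A$.

For (i), translate the graphs by the point of $L(H)$ with coordinates $(x,Ax)$. Each $z\in Z$ then gives a solution $v$ with $\|v\|\le2\|x-z\|$. The method of Theorem 9, with $N-1$ steps, yields coordinates $(u,w)$ satisfying the first inequality of (i).

To prove the second, choose $j$ with $\hat q_j=\vartheta$, so that $r_j\le\nu^{-\vartheta}$. Substituting (4.2) into (3.4) gives $d_j^{-1}\le108\delta^2$, where $\delta=2\varepsilon(\nu)\le6\nu^\kappa$. Thus $r_j/(\nu d_j)$ is bounded. By (3.7) and (3.8), the first entry of the $j$-th output pair is within a constant multiple of $\|x-z\|$ of the corresponding entry of the solution. For $j=2,3$ this is the desired inequality. For $j=1$, use $z=J_1^B(z-Az)$ to obtain
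$$\|u-z\|\le\|u-J_1^B(u-w)\|+\|(u-w)-(z-Az)\|.$$
Both terms have the required bound. This proves (i).

Assertion (iii) follows from (i) with $z=z_0$, since $x_N\to z_0$ by Theorem 1. ∎

For a general inverse-strongly monotone $A$, the exponent is therefore $1/2$, even if $B$ and $F$ are subdifferentials and all parameters are allowed. If $A$ is a convex gradient, the exponent is $1$ as soon as each of $B,F$ either is a subdifferential or admits parameters as large as $N$.

Assertions (i) and (iii) also apply to equilibrium problems. Indeed, under conditions (A1)–(A4) of [6], the resolvents of a bifunction are those of a maximal monotone operator whose zeros are its equilibria [22].
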